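# Error bounds at every solution and every parameter value: 2-regularity after a small perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-dimensional families of inclusions $f(x,u)\in\Phi(x,u)$, where $f$ is of class $C^k$, $k\ge2$, and $\Phi$ is semialgebraic with closed graph. No regularity is assumed, and the number of parameters $u$ is arbitrary. We prove that for every $\delta>0$ there is a perturbation of $f$, of $C^{k-1,1}$ norm at most $\delta$, after which a local error bound with exponent $1/k$ holds at every solution for every $u$. The constant is $O(\delta^{-1/k})$, uniformly in $f$, $u$ and the solution; the neighborhoods need not be uniform. In general, neither the exponent nor the order of the constant can be improved, and $C^k$ perturbations do not suffice. For $k=2$, we show that every $C^2$ mapping is a $C^{1,1}$ limit of mappings that are 2-regular at all points in the sense of Izmailov and Solodov. For systems with no more equations than unknowns, we also find the exact number of parameters for which 2-regularity at all zeros in a compact set can be made stable. Applications concern complementarity problems, parametric optimization and penalty methods.

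**Key words.** error bound – 2-regularity – $C^{1,1}$ mapping – parametric problem – semialgebraic set – complementarity problem

## 1. Error bounds for families of problems

A local error bound for a mapping $F$ at a point $\bar x$ is an estimate
$$
\operatorname{dist}\big(x,F^{-1}(F(\bar x))\big)\le M\|F(x)-F(\bar x)\|^{\gamma}\qquad\text{for all }x\text{ near }\bar x .
$$
For a $C^1$ mapping with surjective derivative it holds with $\gamma=1$. For an analytic mapping it holds with some $\gamma>0$ [17]. The general explicit exponents for polynomial data deteriorate with the degree and the dimension [3,16].

Izmailov and Solodov [13], extending work of Avakov [2], obtained $\gamma=1/2$ for *2-regular* mappings whose derivative is only Lipschitzian and directionally differentiable. They pointed out that this class contains much more than its twice differentiable part. Our purpose is to find out how far it reaches.

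The question is most interesting for families. Consider the problem
$$
f(x,u)\in\Phi(x,u),\tag{1}
$$
with unknown $x\in\mathbb R^n$, parameter $u\in\mathbb R^d$, and values in $\mathbb R^m$. With $\Phi$ semialgebraic, this covers equations, inequalities, semidefinite constraints and complementarity conditions. Theorems of Sard type give regularity for *almost every* right-hand side [7,12]. In parametric and bilevel optimization, however, regularity is often required at *every* parameter value; see [14] for a recent discussion.

Smooth perturbations cannot provide this. The standard obstruction is the cusp $x^3+u_1x+u_0$. Every nearby $C^2$ family has a zero at which the square-root error bound fails (Proposition 1). Yet adding $\delta x|x|$ makes all members of this family 2-regular at all points, in the sense of [13]. We show that such a repair is always possible.

* For every $C^k$ mapping $f$, $k\ge2$, and every semialgebraic $\Phi$ with closed graph, a perturbation of $C^{k-1,1}$ norm at most $\delta$ gives an error bound with exponent $1/k$ at all solutions for all parameters (Theorem 3). The constant is $(C/\delta)^{1/k}$, where $C$ depends only on $\Phi$, $k$ and the dimensions.
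* Already for one equation with $k$ parameters, the exponent and the dependence on $\delta$ are optimal, and the perturbation cannot be taken of class $C^k$ (Proposition 1).
* Every $C^2$ family of mappings is a $C^{1,1}$ limit of families whose members are 2-regular at every point (Theorem 4).
* For $n\ge m\ge2$, every $C^2$ family can be so approximated by families that are *stably* 2-regular at their zeros in a given compact set if, and only if, $d\le n-m+3$ (Theorem 5).

All these estimates concern the perturbed problem. Their constants are uniform, but their neighborhoods depend on the solution and the parameter. Robinson's theorem on polyhedral multifunctions [18] has the same form.

The closest earlier constructions come from topology. Thurston's jiggling lemma [19] achieves general position by piecewise smooth perturbations. Álvarez-Gavela, Eliashberg and Nadler [1] remove Lagrangian tangencies by introducing corners, which are generated by $C^{1,1}$ functions. Fokma, del Pino and Toussaint [9] construct piecewise smooth solutions of open, fiberwise dense differential relations of first order, and ask about higher order. From [9] and Donaldson [6] we take the device of perturbing one color of a covering at a time.

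Our conditions are of higher order, and they are *not open*. For $n\ge m$, near a derivative of corank two, every second derivative is degenerate for some nearby first derivative (see the proof of Theorem 5). We deal with the order by using splines, and with the lack of openness by an induction over strata of jets. The resulting Theorem 2 is an approximation theorem; we do not address the homotopy statement asked for in [9].

We use Euclidean norms for vectors and operator norms for derivatives. Open balls are denoted by $B(z,r)$, and the distance to the empty set is $+\infty$. Set $N=n+d$ and $z=(x,u)$. Throughout, $k\ge2$, and
$$
\|\varphi\|_{k-1,1}=\max\Big\{\max_{j<k}\sup_z\|D^j\varphi(z)\|,\ \operatorname{Lip}(D^{k-1}\varphi)\Big\}.
$$
A locally Lipschitzian mapping is *B-differentiable* if it has all one-sided directional derivatives. By $\widehat N_G$ we denote the Fréchet normal cone to a set $G$.

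Let $\mathcal H_N$ be the space of homogeneous polynomial mappings $\mathbb R^N\to\mathbb R^m$ of degree $k$, with norm $\|Q\|=\|D^kQ\|$. For $f\in C^k$, let $Q_f(z)\in\mathcal H_N$ be the term of degree $k$ in its Taylor expansion at $z$. The *jet* of $g\in C^{k-1}$ at $z$ is
$$
Jg(z)=(z,g(z),\dots,D^{k-1}g(z)).
$$
The space $\mathcal J$ of jets carries the maximum of the norms of the components.

We need the following facts about semialgebraic sets [4].

* Sets defined from them by first-order formulas are semialgebraic. So is the set of parameters for which the fiber of a semialgebraic family has a given dimension.
* They are finite unions of semialgebraic smooth manifolds.
* Semialgebraic mappings do not increase dimension. A set whose projection has dimension at most $p$, with fibers of dimension at most $q$, has dimension at most $p+q$.
* If $E\neq\emptyset$, then $\dim(\operatorname{cl}E\setminus E)<\dim E$.

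The other tool is a standard property of box splines.

**Theorem 1 ([5]).** *Suppose that $N+k$ vectors in $\mathbb Z^N$ are given, any $N$ of them linearly independent. Their box spline is a compactly supported $C^{k-1}$ function on $\mathbb R^N$. It is a polynomial of degree at most $k$ on each chamber of a finite arrangement of hyperplanes. Every polynomial of degree at most $k$ is a locally finite linear combination of its integer translates.*

## 2. Avoiding degenerate terms of highest order

The mappings we construct have, at each point, finitely many Taylor terms of degree $k$ instead of one.

**Definition 1.** Let $g$ be $C^{k-1}$ near $z$, with Taylor polynomial $T(\xi)$ of degree at most $k-1$ in the increment $\xi$. A finite nonempty set $\mathcal M\subset\mathcal H_N$ is a *model* of $g$ at $z$ if
$$
\min_{Q\in\mathcal M}\ \max_{0\le j<k}\ \|\xi\|^{j-k}\,\|D^jg(z+\xi)-D^j(T+Q)(\xi)\|\to0\qquad\text{as }\xi\to0 .
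$$

*Remark 1.* If $f\in C^k$, then $\{Q_f(z)\}$ is a model. The algebraic sum of models is a model of the sum.

If $g$ has a model $\mathcal M$ at $z$, the quotient $(D^{k-1}g(z+th)-D^{k-1}g(z))/t$ approaches the finite set $\{D^{k-1}Q(h)\mid Q\in\mathcal M\}$ as $t\to0+$. Being continuous in $t$, it converges to a point of this set. Hence $D^{k-1}g$ is directionally differentiable at $z$.

**Definition 2.** A *spline* on an open set is a $C^{k-1}$ mapping $\varphi$ which, near each point, is a polynomial of degree at most $k$ on each chamber of a finite arrangement of hyperplanes. Its *leading forms* at $z$ are the parts of degree $k$ of the polynomials on the chambers whose closures contain $z$. They constitute a set $\Lambda_\varphi(z)$.

These polynomials all have the jet $J\varphi(z)$ at $z$. Therefore $\Lambda_\varphi(z)$ is a model of $\varphi$ at $z$.

We start with two preparatory lemmas.

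**Lemma 1.** *There exist $R,A,s\ge1$, depending only on $N,m,k$, with the following property. For every $Q\in\mathcal H_N$ there is a spline $\omega_Q$ on $\mathbb R^N$ that equals $Q$ on $B(0,1)$ and has compact support in $B(0,R)$. It has at most $s$ leading forms altogether, and its derivatives of order at most $k$, where defined, are bounded by $A\|Q\|$.*

*Proof.* Apply Theorem 1 to the vectors $(1,i,\dots,i^{N-1})$, $i=1,\dots,N+k$. Expand each monomial of degree $k$ in translates of the box spline, and keep the finitely many terms whose supports meet $B(0,1)$. Extend this construction linearly and componentwise. One finite arrangement serves for all $Q$. □

**Lemma 2.** *Let $\mathcal V$ be a cover of an open set $\Omega\subset\mathbb R^N$ by open subsets. Then $\Omega$ is covered by balls $B_i=B(z_i,r_i)$, $r_i\le1$, whose enlargements $B_i^*=B(z_i,Rr_i)$ have the following properties, with $\nu=\nu(N,R)$. They form a locally finite family in $\Omega$. Each lies in a member of $\mathcal V$ and meets at most $\nu$ enlargements. They can be colored with $\nu$ colors so that those of the same color are disjoint.*

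*Proof.* Let $\rho(z)$ be the supremum of $t\le1$ such that $B(z,t)$ lies in a member of $\mathcal V$. This function is positive and 1-Lipschitzian on $\Omega$. Put $r=\rho/(4R)$. If $B(z,Rr(z))$ meets $B(z',Rr(z'))$, then $r(z)\le\frac53r(z')$.

Choose a maximal disjoint family of balls $B(z_i,r_i/3)$ with $r_i=r(z_i)$. For any $z\in\Omega$, the ball $B(z,r(z)/3)$ meets one of them, so $\|z-z_i\|<\frac89r_i$. Comparing volumes shows that each ball $B(z,Rr(z))$ meets at most $\nu(N,R)$ enlargements. A greedy coloring completes the proof. □

The next lemma is where splines are essential. A spline has boundedly many leading forms on a ball, so one correction can move all of them off a hypersurface. We write $Z(p)$ for the zero set of a polynomial $p$.

**Lemma 3.** *For every $\Delta\ge1$ there exists $c_0=c_0(N,m,k,\Delta)\in(0,1]$ with the following property. Let $\mathcal V$ be a cover of an open set $\Omega$ by open subsets. To each $V\in\mathcal V$ assign a nonzero polynomial $p_V$ on $\mathcal H_N$ of degree at most $\Delta$. Let $\tau>0$, and let $\varepsilon:\Omega\to(0,\infty)$ be continuous. Then there is a spline $\varphi$ on $\Omega$ such that, for every $z\in\Omega$:*

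(i) *$\|D^j\varphi(z)\|\le\varepsilon(z)$ for $j<k$;*

(ii) *$\|Q\|\le\tau$ for all $Q\in\Lambda_\varphi(z)$;*

(iii) *there is $V\in\mathcal V$ containing $z$ such that $\operatorname{dist}(Q,Z(p_V))\ge c_0\tau$ for all $Q\in\Lambda_\varphi(z)$.*

*Proof.* Refine $\mathcal V$ so that $\operatorname{diam}V\le\varepsilon(z)/\tau$ whenever $z\in V$. Each new member inherits the polynomial of an old member containing it. Take the balls of Lemma 2, with $B_i^*\subset V_i$.

There is $\theta\in(0,1]$ such that, for every nonzero polynomial $p$ on $\mathcal H_N$ of degree at most $\Delta s^\nu$ and every $t>0$,
$$
\operatorname{dist}(Q,Z(p))\ge\theta t\quad\text{for some }Q\text{ with }\|Q\|\le t. \tag{2}
$$
Indeed, by scaling we may assume that $t=1$ and that the maximum of $|p|$ on the closed unit ball is 1. By equivalence of norms, the Lipschitz constant of $p$ on the ball of radius 2 is then bounded in terms of the degree and the space $\mathcal H_N$. So a maximizer of $|p|$ satisfies (2).

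Put $t_1=\tau/(2A)$ and $t_{l+1}=\theta t_l/(4A)$. We construct
$$
\varphi(z)=\sum_i r_i^k\,\omega_{Q_i}\big((z-z_i)/r_i\big)
$$
one color at a time, with $\|Q_i\|\le t_l$ for balls of color $l$.

Suppose that the terms of colors less than $l$ have been chosen, and let $B_i$ have color $l$. The sum of those terms has at most $s^\nu$ leading forms $H$ on $B_i$. Applying (2) to $\prod_Hp_{V_i}(H+\cdot)$, we find $Q_i$ with $\|Q_i\|\le t_l$ and
$$
\operatorname{dist}(H+Q_i,Z(p_{V_i}))\ge\theta t_l\quad\text{for all these }H.
$$
The other terms of color $l$ vanish on $B_i$. The later colors change the leading forms by at most $A\sum_{j>l}t_j\le\theta t_l/2$. This proves (iii) with $c_0\tau=\theta t_\nu/2$.

Property (ii) follows from $A\sum_lt_l\le\tau$. Likewise, for $j<k$,
$$
\|D^j\varphi(z)\|\le\tau\max\{r_i\mid z\in B_i^*\}\le\varepsilon(z).\qquad\square
$$

By Thom's transversality theorem [11], a smooth perturbation can avoid a semialgebraic set of jets of codimension greater than $N$. If the derivative of order $k$ is allowed to jump, codimension one in the terms of degree $k$ is enough.

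**Theorem 2.** *Let $\mathcal W\subset\mathcal J\times\mathcal H_N$ be semialgebraic, and suppose that every fiber $\mathcal W_J\subset\mathcal H_N$ has empty interior. Then there exists $c>0$, depending only on $\mathcal W$, with the following property.*

*For every open $\Omega\subset\mathbb R^N$, every $f\in C^k(\Omega,\mathbb R^m)$ and every $\delta>0$, there is $\varphi$ with $\|\varphi\|_{k-1,1}\le\delta$ such that $g=f+\varphi$ has, at each $z\in\Omega$, a model $\mathcal M$ satisfying*
$$
\operatorname{dist}(Q,\mathcal W_{Jg(z)})\ge c\delta\qquad\forall\,Q\in\mathcal M. \tag{3}
$$

*Proof.* The set $\mathcal W$ is described by sign conditions on polynomials $P_1,\dots,P_\ell$. Define
$$
I(J)=\{i\mid P_i(J,\cdot)\not\equiv0\},\qquad w(J)=|I(J)|,\qquad p_J=\prod_{i\in I(J)}P_i(J,\cdot).
$$
The polynomials $p_J$ are nonzero, and their degrees are bounded by some $\Delta$. Near a point where $p_J\ne0$, the signs of all $P_i(J,\cdot)$ are constant. Since $\mathcal W_J$ has empty interior, it follows that
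$$
\mathcal W_J\subset Z(p_J). \tag{4}
$$
Moreover, $I(J')\supset I(J)$ for $J'$ near $J$. Thus $w$ is lower semicontinuous, and $J\mapsto p_J$ is continuous on each level set of $w$.

Take $c_0$ from Lemma 3, and put $\tau_l=\frac\delta2(c_0/8)^{\ell-l}$ for $l=0,\dots,\ell$. Then
$$
\sum_{l}\tau_l\le\delta,\qquad \sum_{i<l}\tau_i\le c_0\tau_l/4. \tag{5}
$$
Starting with $g_0=f$, we construct $g_{l+1}=g_l+\varphi_l$. Here $\varphi_l$ will be a spline on the open set
$$
\Omega_l=\{z\in\Omega\mid w(Jg_l(z))\ge l\},
$$
extended by zero to $\mathbb R^N$.

Suppose that $g_l\in C^{k-1}$ is given. For $\zeta\in\Omega_l$, write $J_\zeta=Jg_l(\zeta)$. Choose $\eta_\zeta>0$ so that every jet $J$ with $\|J-J_\zeta\|<2\eta_\zeta$ has the following two properties.

(A) $w(J)\ge l$.

(B) If $w(J)=l$, then every zero of $p_J$ within distance $4\delta$ of $Q_f(\zeta)$ lies within distance $c_0\tau_l/8$ of $Z(p_{J_\zeta})$.

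If $w(J_\zeta)>l$, then (B) is vacuous for small $\eta_\zeta$. If $w(J_\zeta)=l$, it follows from the continuity of $p_J$ on this level set and the compactness of closed balls.

Choose an open neighborhood $V_\zeta\subset\Omega_l$ of $\zeta$ on which
$$
\|Jg_l(z)-J_\zeta\|<\eta_\zeta,\qquad\|Q_f(z)-Q_f(\zeta)\|<c_0\tau_l/8. \tag{6}
$$
Let $\mathcal V$ be a locally finite open refinement of this cover. For $V\in\mathcal V$, fix $\zeta=\zeta(V)$ with $V\subset V_\zeta$, and set $p_V=p_{J_\zeta}(Q_f(\zeta)+\cdot)$. By local finiteness, there is a continuous function $\varepsilon>0$ on $\Omega_l$ with
$$
\varepsilon(z)<\eta_{\zeta(V)}\ \text{ whenever }z\in V\in\mathcal V,\qquad
\varepsilon(z)\le\tau_l\min\{1,\operatorname{dist}(z,\mathbb R^N\setminus\Omega_l)^{k+1}\}. \tag{7}
$$
Let $\varphi_l$ be given by Lemma 3 with $\tau=\tau_l$.

By (7), the extension of $\varphi_l$ by zero is of class $C^{k-1}$. At each point outside $\Omega_l$, its derivatives of order less than $k$ vanish, and $\{0\}$ is a model. The mapping $D^{k-1}\varphi_l$ is continuous, vanishes outside $\Omega_l$, and is $\tau_l$-Lipschitzian on segments in $\Omega_l$. Hence $\|\varphi_l\|_{k-1,1}\le\tau_l$.

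Outside $\Omega_l$ the jet has not changed, so $\Omega_{l+1}\subset\Omega_l$. By (6), (7) and (A), we have $w(Jg_{l+1}(z))=l$ on $\Omega_l\setminus\Omega_{l+1}$. Also, $\Omega_0=\Omega$ and $\Omega_{\ell+1}=\emptyset$.

Set $\varphi=\sum_l\varphi_l$. Its norm is at most $\delta$ by (5). Any $z\in\Omega$ belongs to some $\Omega_l\setminus\Omega_{l+1}$. The terms $\varphi_i$ with $i>l$ affect neither the jet nor the model at $z$. Thus $J:=Jg(z)=Jg_{l+1}(z)$, $w(J)=l$, and
$$
\mathcal M=Q_f(z)+\Lambda_{\varphi_0}(z)+\dots+\Lambda_{\varphi_l}(z)
$$
is a model of $g$ at $z$.

Let $V\ni z$ be given by Lemma 3(iii) at stage $l$, and let $\zeta=\zeta(V)$. For $Q\in\mathcal M$, relations (5) and (6) give
$$
\operatorname{dist}(Q,Z(p_{J_\zeta}))\ge c_0\tau_l\big(1-\tfrac14-\tfrac18\big),\qquad\|Q-Q_f(\zeta)\|\le2\delta .
$$
By (B), $\operatorname{dist}(Q,Z(p_J))\ge c_0\tau_l/2\ge c_0\tau_0/2$. Together with (4), this proves (3). □

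## 3. Error bounds at every solution

We now identify the terms of degree $k$ that have to be avoided. Fix a closed semialgebraic set $G\subset\mathbb R^n\times\mathbb R^m$, a point $\bar x\in\mathbb R^n$, and a polynomial mapping $T$ of degree at most $k-1$. Let $E$ be the set of pairs $(t,Q)\in(0,\infty)\times\mathcal H_n$ for which there exists $(a,b)\in G$ with
$$
\|a-\bar x\|=t,\qquad (T+Q)(a-\bar x)=b. \tag{8}
$$
If $\dim G>m$, we require in addition that
$$
\mu+(T+Q)'(a-\bar x)^{\top}\lambda\in\operatorname{span}\{a-\bar x\}\quad\text{for some }(\mu,\lambda)\in\widehat N_G(a,b),\ \|\lambda\|=1. \tag{9}
$$
Define
$$
W(G,\bar x,T)=\{Q\in\mathcal H_n\mid(0,Q)\in\operatorname{cl}E\}.
$$

We shall use the following interpolation formula. Let $h$ and $\lambda$ be unit vectors, and let $\Pi$ be the orthogonal projector onto $h^\perp$. For $y\in\mathbb R^m$ and $v\in h^\perp$, the polynomial
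$$
q(\xi)=\langle h,\xi\rangle^ky+\langle h,\xi\rangle^{k-1}\langle v,\xi\rangle\lambda
$$
satisfies
$$
q(th)=t^ky,\qquad\Pi\,q'(th)^\top\lambda=t^{k-1}v,\qquad\|q\|\le k!\,(\|y\|+\|v\|). \tag{10}
$$

**Lemma 4.** *The set $W=W(G,\bar x,T)$ has empty interior.*

*Proof.* We show that $\dim E\le\dim\mathcal H_n$. If $\dim G\le m$, this holds because, for fixed $(a,b)$ with $a\ne\bar x$, condition (8) determines $t$ and imposes $m$ independent affine equations on $Q$.

Otherwise, partition $G$ into finitely many semialgebraic manifolds. A Fréchet normal to $G$ is orthogonal to the manifold through its base point. So the tuples $(a,b,\mu,\lambda)$ with $(\mu,\lambda)\in\widehat N_G(a,b)$ and $\|\lambda\|=1$ form a set of dimension at most $n+m-1$. For each such tuple with $a\neq\bar x$, conditions (8) and (9) impose $m+n-1$ affine equations on $Q$. They are independent by (10), and the dimension estimate follows.

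Since $\{0\}\times W\subset\operatorname{cl}E\setminus E$, the set $W$ is empty or has dimension less than $\dim\mathcal H_n$. □

Alternative (13) below is a set-valued form of Kuo's condition [15]. The passage from such a condition to an error bound is a familiar variational argument; compare [10].

**Lemma 5.** *Let $G$ be the graph of $\Phi:\mathbb R^n\rightrightarrows\mathbb R^m$. Let $g$ be $C^{k-1}$ near $\bar x$, with $g(\bar x)\in\Phi(\bar x)$, and let $T$ be its Taylor polynomial of degree at most $k-1$ there. Suppose that $g$ has a model $\mathcal M$ at $\bar x$ whose elements are at distance at least $\gamma>0$ from $W(G,\bar x,T)$. Put*
$$
\kappa=\gamma/(3\,k!),\qquad S=\{x\mid g(x)\in\Phi(x)\},\qquad r(x)=\operatorname{dist}(g(x),\Phi(x)).
$$
*Then, for all $x$ near $\bar x$,*
$$
r(x)\ge2^{-k-2}\kappa\,\|x-\bar x\|^{k-1}\operatorname{dist}(x,S). \tag{11}
$$
*If $\dim G\le m$, then moreover*
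$$
r(x)\ge\kappa\|x-\bar x\|^k. \tag{12}
$$

*Proof.* We claim that, for all $(a,b)\in G$ with $t=\|a-\bar x\|>0$ small enough, and all $(\mu,\lambda)\in\widehat N_G(a,b)$ with $\|\lambda\|=1$,
$$
\|g(a)-b\|\ge\kappa t^k\qquad\text{or}\qquad\|\mu+g'(a)^\top\lambda\|\ge\kappa t^{k-1}. \tag{13}
$$
If $\dim G\le m$, we claim the first inequality for all such $(a,b)$, which gives (12).

Suppose that the claim fails along a sequence with $t\to0$. Passing to a subsequence, we may assume that one $Q\in\mathcal M$ attains the minimum in Definition 1 at all points $a$. Apply (10) with $h=(a-\bar x)/t$ and
$$
y=t^{-k}\big(b-(T+Q)(th)\big),\qquad v=-t^{1-k}\,\Pi\big(\mu+(T+Q)'(th)^\top\lambda\big).
$$
If $\dim G\le m$, take $v=0$ instead. Both vectors have norm at most $\kappa+o(1)$. We obtain $(t,Q+q)\in E$ with $\|q\|\le2\gamma/3+o(1)$. Any accumulation point of $Q+q$ belongs to $W$ and lies within $2\gamma/3$ of $Q$. This contradiction proves the claim.

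Now let $x$ be close to $\bar x$, and put
$$
s=\|x-\bar x\|,\qquad \rho=\operatorname{dist}(x,S)\le s,\qquad \beta=\kappa(s/2)^{k-1}.
$$
Suppose that (11) fails, that is, $r(x)<\beta\rho/8$. Minimize
$$
\|g(a)-b\|+\frac{\beta}{2\rho}\|a-x\|^2\quad\text{over }(a,b)\in G,\ \|a-x\|\le\rho/2 .
$$
The minimum is attained and is less than $\beta\rho/8$. Hence a minimizer satisfies $\|a-x\|<\rho/2$. It follows that $a\notin S$, so $g(a)\neq b$, and that $s/2<t<3s/2$.

Put $\lambda=(g(a)-b)/\|g(a)-b\|$. The first-order optimality condition gives $(\mu,\lambda)\in\widehat N_G(a,b)$, where
$$
\mu=-g'(a)^\top\lambda-\frac\beta\rho(a-x).
$$
Therefore $\|\mu+g'(a)^\top\lambda\|<\beta/2<\kappa t^{k-1}$ and $\|g(a)-b\|<\beta s/8<\kappa t^k$. This contradicts (13). □

We can now prove the principal result.

**Theorem 3.** *Let $\Phi:\mathbb R^n\times\mathbb R^d\rightrightarrows\mathbb R^m$ be semialgebraic, and let the graph $G_u$ of $\Phi(\cdot,u)$ be closed for every $u$. There exists $C$, depending only on $\Phi,k,n,m,d$, with the following property.*

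*For every open $\Omega\subset\mathbb R^{n+d}$, every $f\in C^k(\Omega,\mathbb R^m)$ and every $\delta>0$, there is $g$ such that $\|g-f\|_{k-1,1}\le\delta$, the mapping $D^{k-1}g$ is B-differentiable, and the following holds. Define*
$$
S(u)=\{x\mid(x,u)\in\Omega,\ g(x,u)\in\Phi(x,u)\},\qquad r(x,u)=\operatorname{dist}(g(x,u),\Phi(x,u)).
$$
*For every $u$ and every $\bar x\in S(u)$, all $x\ne\bar x$ sufficiently close to $\bar x$ satisfy*
$$
\operatorname{dist}(x,S(u))\le\frac C\delta\,\frac{r(x,u)}{\|x-\bar x\|^{k-1}},\qquad
\operatorname{dist}(x,S(u))\le\Big(\frac C\delta\,r(x,u)\Big)^{1/k}. \tag{14}
$$
*If $\dim G_u\le m$, then $\bar x$ is isolated in $S(u)$, and near $\bar x$*
$$
\|x-\bar x\|\le\Big(\frac C\delta\,r(x,u)\Big)^{1/k}. \tag{15}
$$

*Proof.* A jet $J$ determines a point $(\bar x,u)$ and a Taylor polynomial $T$ in the variable $x$. Set
$$
\mathcal W_J=\{Q\in\mathcal H_N\mid Q(\cdot,0)\in W(G_u,\bar x,T)\}.
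$$
The definitions of $E$ and $W$ are first-order formulas, and the condition $\dim G_u\le m$ is semialgebraic. Thus $\mathcal W$ is semialgebraic.

The restriction $Q\mapsto Q(\cdot,0)$ is linear, has norm one, and has an isometric linear right inverse. So $\mathcal W_J$ has empty interior by Lemma 4, and
$$
\operatorname{dist}(Q,\mathcal W_J)=\operatorname{dist}\big(Q(\cdot,0),W(G_u,\bar x,T)\big).
$$

Take $g$ from Theorem 2. Remark 1 gives B-differentiability. A model of $g$ at $(\bar x,u)$ restricts to a model of $g(\cdot,u)$ at $\bar x$, so Lemma 5 applies with $\gamma=c\delta$. This gives (15) and the first estimate in (14). The second follows from $\operatorname{dist}(x,S(u))\le\|x-\bar x\|$. □

To show that Theorem 3 is sharp, we must allow for perturbations that create many new zeros. The next lemma does this.

**Lemma 6.** *Let $\psi$ be a real $C^{k-1}$ function near $\bar x\in\mathbb R$, with $\psi^{(k-1)}$ Lipschitzian with constant $L$, and $\psi^{(j)}(\bar x)=0$ for $j<k$. Suppose that $\psi$ does not vanish identically on any neighborhood of $\bar x$. If*
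$$
\operatorname{dist}(x,\psi^{-1}(0))^k\le M|\psi(x)|\quad\text{for all }x\text{ near }\bar x, \tag{16}
$$
*then $ML\ge(4k)^{-k}$.*

*Proof.* Suppose that $ML<(4k)^{-k}$. Let $x$ maximize the distance to $\psi^{-1}(0)$ on a small interval $[\bar x-s,\bar x+s]$, and let $\rho>0$ be the maximum. By Taylor's formula and (16), $\rho^k\le MLs^k$, so $4k\rho<s$.

Move from $x$ in the direction of $\bar x$ by the distances $(4i-2)\rho$, $i=1,\dots,k$. The resulting points lie in the interval, so each is within $\rho$ of a zero. This gives $k$ distinct zeros within $4k\rho$ of $x$. The remainder estimate for Lagrange interpolation yields $|\psi(x)|\le L(4k\rho)^k$. Then (16) gives $\rho^k<\rho^k$, which is impossible. □

**Proposition 1.** *Let $n=m=1$, $d=k$, and*
$$
f(x,u)=x^{k+1}+\sum_{j=0}^{k-1}u_jx^j/j! .
$$
*Let $g=f+\varphi$, where $\|\varphi\|_{k-1,1}\le\delta$.*

(a) *For some $u$, the function $\psi=g(\cdot,u)$ has a zero at which (16) requires $M\ge(4k)^{-k}/(3\delta)$. In particular, no error bound with exponent greater than $1/k$ holds there.*

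(b) *If $\varphi\in C^k$, then for some $u$, the function $\psi=g(\cdot,u)$ has a zero at which (16) fails for every $M$.*

*Proof.* (a) By Brouwer's theorem, there is $u\in[-\delta,\delta]^k$ with $u_j=-\partial_x^j\varphi(0,u)$ for all $j<k$. Then $\psi^{(j)}(0)=0$ for $j<k$. On any nondegenerate interval where $\psi$ vanishes, differentiating $k$ times gives $(k+1)!\,|x|\le\delta$.

If $\psi$ vanishes near 0, let $\bar x$ be an endpoint of the maximal such interval containing 0. Otherwise let $\bar x=0$. In both cases Lemma 6 applies with $L=3\delta$. An exponent greater than $1/k$ would give (16) with arbitrarily small $M$.

(b) The mapping $(x,u)\mapsto(f,\partial_xf,\dots,\partial_x^kf)$ is a triangular homeomorphism of $\mathbb R^{k+1}$. The corresponding mapping for $g$ differs from it by a bounded continuous mapping, so it has a zero $(x_0,u)$ by Brouwer's theorem. Choose $\bar x$ as in (a), starting from $x_0$. Since $\psi\in C^k$ and $\psi^{(k)}(\bar x)=0$, Lemma 6 applies with every $L>0$. □

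## 4. Mappings that are 2-regular at every point

From now on, $k=2$. Let $\mathcal B$ be the class of $C^1$ mappings whose derivative is locally Lipschitzian and B-differentiable.

**Definition 3 ([13]).** Let $F\in\mathcal B$ and $A=F'(\bar x)$. Let $P$ be a projector in $\mathbb R^m$ with kernel $\operatorname{im}A$, and let $H(h)=(F')'(\bar x;h)$. Put
$$
T_2=\{h\in\ker A\mid PH(h)h=0\},\qquad\Psi(h)=A+PH(h).
$$
The mapping $F$ is *2-regular* at $\bar x$ if $\Psi(h)$ is surjective for every $h\in T_2\setminus\{0\}$.

**Theorem 4.** *Let $\Omega\subset\mathbb R^{n+d}$ be open, $f\in C^2(\Omega,\mathbb R^m)$, and $\delta>0$. There exists $g\in\mathcal B$ with $\|g-f\|_{1,1}\le\delta$ such that, for every $(\bar x,u)\in\Omega$, the mapping $F=g(\cdot,u)$ is 2-regular at $\bar x$. Moreover, with $C=C(n,m,d)$,*
$$
\operatorname{dist}\big(x,F^{-1}(F(\bar x))\big)\le\Big(\frac C\delta\|F(x)-F(\bar x)\|\Big)^{1/2}\quad\text{for all }x\text{ near }\bar x. \tag{17}
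$$

*Proof.* Repeat the proof of Theorem 3 with $G_u$ replaced by $\mathbb R^n\times\{T(0)\}$, which depends semialgebraically on the jet. This gives (17). The normals to this set are the pairs $(0,\lambda)$. So (13) says that, for $x$ near $\bar x$ and all unit vectors $\lambda$,
$$
\|F(x)-F(\bar x)\|\ge\kappa\|x-\bar x\|^2\qquad\text{or}\qquad\|F'(x)^\top\lambda\|\ge\kappa\|x-\bar x\|. \tag{18}
$$

Suppose that $h\in T_2\setminus\{0\}$ and $\Psi(h)^\top\eta=0$ for some $\eta\ne0$. Put $\lambda=P^\top\eta$. Then
$$
A^\top\lambda=0,\qquad A^\top\eta+H(h)^\top\lambda=0 .
$$
We have $\lambda\ne0$, since otherwise $\eta$ would be orthogonal to both $\operatorname{im}P$ and $\operatorname{im}A$.

Choose $w$ with $H(h)h=-2Aw$, and let $x_t=\bar x+th+t^2w$. As $t\to0+$,
$$
F(x_t)-F(\bar x)=t^2\big(Aw+\tfrac12H(h)h\big)+o(t^2)=o(t^2),
$$
$$
F'(x_t)^\top(\lambda+t\eta)=(A+tH(h))^\top(\lambda+t\eta)+o(t)=o(t).
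$$
This contradicts (18). □

*Remark 2.* At a 2-regular point, the tangent cone to the level set equals $T_2$ [13, Theorem 5]. For the mapping $g$, this description is therefore valid at every point of every level set, for every parameter.

We next ask when the property can be made to survive further perturbations. Here we fix the right-hand side to be zero.

**Definition 4.** A mapping $g\in\mathcal B$ on $\mathbb R^{n+d}$ is *stably 2-regular* on a compact set $K$ if there is $\varepsilon>0$ with the following property. For every $\psi\in\mathcal B$ with $\|\psi\|_{1,1}\le\varepsilon$, and every zero $(x,u)\in K$ of $g+\psi$, the mapping $(g+\psi)(\cdot,u)$ is 2-regular at $x$.

**Theorem 5.** *Let $n\ge m$.*

(a) *Suppose that $m=1$ or $d\le n-m+3$. Then for every $f\in C^2(\mathbb R^{n+d},\mathbb R^m)$, every compact $K$ and every $\delta>0$, some $g$ with $\|g-f\|_{1,1}\le\delta$ is stably 2-regular on $K$.*

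(b) *Suppose that $m\ge2$ and $d\ge n-m+4$. Then there exist a quadratic polynomial mapping $f$ and $\delta>0$ such that no $g$ with $\|g-f\|_{1,1}\le\delta$ is stably 2-regular on the closed unit ball.*

*Proof.* (a) For $m\ge2$, the conditions $f=0$ and $\operatorname{rank}f_x\le m-2$ define a set of jets of codimension $m+2(n-m+2)>n+d$. Using mollification, Thom's transversality theorem and a cutoff, change $f$ by at most $\delta/2$ so that $\operatorname{rank}f_x\ge m-1$ at all its zeros in $K$. For $m=1$ this is automatic. Let $\Sigma\subset K$ be the compact set of zeros where the rank is $m-1$.

For a matrix $A$ of rank $m-1$, let $\lambda_A$ be a unit vector orthogonal to $\operatorname{im}A$. Let $\Gamma(A,Q)$ be the restriction of the symmetric form $\langle\lambda_A,D^2_{xx}Q\rangle$ to $\ker A$. For $\zeta\in\Sigma$, put
$$
p_\zeta(Q)=\det\Gamma\big(f_x(\zeta),Q_f(\zeta)+Q\big).
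$$
This is a nonzero polynomial of degree at most $n$. Take $c_0$ from Lemma 3 with $\Delta=n$, and set $\tau=\delta/2$ and $\gamma=c_0\tau$.

If $\operatorname{dist}(Q,Z(p_\zeta))\ge\gamma$, then all eigenvalues of the form defining $p_\zeta(Q)$ have modulus at least $\gamma$. Indeed, an eigenvalue $e$ with unit eigenvector $h$ becomes zero when $\frac e2\langle h,x\rangle^2\lambda_A$ is subtracted from $Q$, and this polynomial has norm $|e|$.

The kernel and the image depend continuously on a matrix of rank $m-1$. Hence there exist an open neighborhood $V_\zeta$ of $\zeta$ and $\eta_\zeta>0$ with the following property. Suppose that
$$
z\in V_\zeta,\quad\|A-f_x(z)\|<\eta_\zeta,\quad\operatorname{rank}A<m,\quad\|Q\|\le\tau,\quad\operatorname{dist}(Q,Z(p_\zeta))\ge\gamma .
$$
Then $\operatorname{rank}A=m-1$, and all eigenvalues of $\Gamma(A,Q_f(z)+Q)$ have modulus at least $\gamma/2$.

Finitely many $V_\zeta$ cover a compact neighborhood $\Sigma'$ of $\Sigma$. Add the set $\mathbb R^N\setminus\Sigma'$, with the polynomial 1. Apply Lemma 3 with a small constant $\varepsilon<\gamma/2$, and let $g=f+\varphi$.

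Let $\psi\in\mathcal B$ with $\|\psi\|_{1,1}\le\varepsilon$. Let $z\in K$ be a zero of $g+\psi$ at which $A=(g+\psi)_x(z)$ is not surjective. If $\varepsilon$ is small enough, then $z\in\Sigma'$ by compactness, and the preceding property applies to all $Q\in\Lambda_\varphi(z)$.

For $h\in\ker A\setminus\{0\}$, Remark 1 shows that $H(h)$ differs by at most $\varepsilon\|h\|$ from $D^2_{xx}(Q_f(z)+Q)[h,\cdot\,]$ for one such $Q$. So $\langle\lambda_A,H(h)\,\cdot\,\rangle$ does not vanish on $\ker A$. Thus $\Psi(h)$ maps $\ker A$ onto $\operatorname{im}P$, and is therefore surjective.

(b) Let $q=n-m+2$, and write $x=(v,y)\in\mathbb R^{m-2}\times\mathbb R^q$. Let $(\alpha,\beta)\in\mathbb R^2\times\mathbb R^q$ be the first $n-m+4$ parameters, and fix the others at zero. Define
$$
f(x,u)=\big(v,\ \alpha_1+\|y\|^2,\ \alpha_2+\langle\beta,y\rangle\big).
$$
Let $g\in\mathcal B$ satisfy $\|g-f\|_{1,1}\le\delta$, with $\delta$ small. Write $g=(g^1,g^2)\in\mathbb R^{m-2}\times\mathbb R^2$, and form the Schur complement
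$$
R_g=g^2_y-g^2_v(g^1_v)^{-1}g^1_y .
$$
The rows of $R_f$ are $2y$ and $\beta$, so $(f,R_f)$ is a homeomorphism in the variables $(v,y,\alpha,\beta)$. The mapping $(g,R_g)$ differs from it uniformly by $O(\delta)$. By Brouwer's theorem, there is a point $z_0$ in the open unit ball such that $g(z_0)=0$ and $A_0=g_x(z_0)$ has rank $m-2$.

By Rademacher's theorem, there are points $z=(\bar x,u)$ arbitrarily close to $z_0$ at which $g'$ is differentiable. Put $H=g_{xx}(z)$. Choose a unit vector $h\in\ker A_0$, and an orthonormal basis $\lambda,\lambda'$ of $(\operatorname{im}A_0)^\perp$ with $\langle\lambda,H[h,h]\rangle=0$. Since $\dim\ker A_0\ge2$, there is a unit vector $e\in\ker A_0$, orthogonal to $h$, such that $\langle\lambda,H[h,\cdot\,]\rangle$ vanishes on $\ker A_0\cap e^\perp$.

For $t>0$, the matrix $A=A_0+t\lambda'e^\top$ has kernel $\ker A_0\cap e^\perp$ and image $\lambda^\perp$. Let $\psi$ be the affine mapping
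$$
-g(z)+(A-g_x(z))(x-\bar x),
$$
multiplied by a fixed smooth cutoff equal to 1 on the unit ball. Its norm tends to zero as $z\to z_0$ and $t\to0$.

At $z$, the mapping $g+\psi$ vanishes and has partial derivatives $A$ and $H$ in $x$. Then $h\in T_2$, and $\Psi(h)$ vanishes on $\ker A$, which has dimension $n-m+1$. So $\Psi(h)$ is not surjective. □

## 5. Complementarity and optimization problems

Let $K(u)\subset\mathbb R^n$ be nonempty closed convex sets such that $\{(x,u)\mid x\in K(u)\}$ is semialgebraic. Consider the variational inequality
$$
-g(x,u)\in N_{K(u)}(x), \tag{19}
$$
with the natural residual $e(x,u)=x-\pi_{K(u)}(x-g(x,u))$, where $\pi$ denotes the metric projection. For $K(u)=\mathbb R^n_+$, this is the nonlinear complementarity problem (NCP), and $e=\min\{x,g\}$. Second-order cone and semidefinite complementarity problems are also included.

**Theorem 6.** *There exists $C$, depending only on the family $K(\cdot)$, with the following property. For every $f\in C^2(\mathbb R^{n+d},\mathbb R^n)$ and $\delta>0$, there is $g\in\mathcal B$ with $\|g-f\|_{1,1}\le\delta$ such that, for every $u$, every solution $\bar x$ of (19) is isolated and satisfies*
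$$
\|x-\bar x\|\le\Big(\frac{C(1+L)}\delta\,\|e(x,u)\|\Big)^{1/2}\quad\text{for all }x\text{ near }\bar x .
$$
*Here $L$ is a Lipschitz constant of $g(\cdot,u)$ near $\bar x$.*

*Proof.* Put $\Phi(x,u)=-N_{K(u)}(x)$. The graph $G_u$ is closed. It is the image of $\mathbb R^n$ under $y\mapsto(\pi_{K(u)}y,\ \pi_{K(u)}y-y)$, so $\dim G_u\le n$. Take $g$ and the constant $C'$ from Theorem 3.

Write $e=e(x,u)$. Then $(x-e,\,g(x,u)-e)\in G_u$, so $r(x-e,u)\le(1+L)\|e\|$ for $x$ near $\bar x$. By (15),
$$
\|x-\bar x\|^2\le2C'\delta^{-1}(1+L)\|e\|+2\|e\|^2 .
$$
Since $e\to0$ as $x\to\bar x$, the assertion holds with $C=3C'$. □

*Remark 3.* The exponent is sharp already for the scalar NCP. Replace $x$ by $x-1$ in Proposition 1(a), with $k=2$ and $\delta<6$. The zero found there is positive, so near it the natural residual equals $g$. In particular, small $C^{1,1}$ perturbations cannot in general make all solutions $b$-regular, since $b$-regularity implies a Lipschitzian error bound [13, Sect. 3].

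In optimization, only the objective function should be perturbed, so that the gradient structure is preserved. Drusvyatskiy, Ioffe and Lewis [7] showed that, for almost every linear perturbation of a lower semicontinuous semialgebraic function, critical points are isolated and local minimizers have quadratic growth. We obtain these two properties for all members of a family at once. The result is an optimization counterpart of [1], with a nonsmooth term and a uniform constant.

**Theorem 7.** *Let $\sigma:\mathbb R^{n+d}\to\mathbb R\cup\{+\infty\}$ be semialgebraic and lower semicontinuous in $x$. There exists $C=C(\sigma)$ with the following property. For every $f\in C^2(\mathbb R^{n+d},\mathbb R)$ and $\delta>0$, there is $g\in\mathcal B$ with $\|g-f\|_{1,1}\le\delta$ such that the following holds for every $u$.*

*Let $\Theta=g(\cdot,u)+\sigma(\cdot,u)$, and let $0\in\partial\Theta(\bar x)$, where $\partial$ is the limiting subdifferential. Then, for $x$ near $\bar x$,*
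$$
\delta\|x-\bar x\|\le C\operatorname{dist}(0,\partial\Theta(x)).
$$
*If $\bar x$ is a local minimizer, then also $\delta\|x-\bar x\|^2\le C(\Theta(x)-\Theta(\bar x))$ near $\bar x$.*

*Proof.* The graph $G_u$ of $\partial\sigma(\cdot,u)$ has dimension at most $n$ [8]. Take $m=1$, and let $E$ consist of the pairs $(t,Q)$, $t>0$, such that
$$
\|a-\bar x\|=t,\qquad\nabla(T+Q)(a-\bar x)+b=0\qquad\text{for some }(a,b)\in G_u .
$$
For a unit vector $h$ and any $v\in\mathbb R^n$, the form
$$
q(\xi)=\langle h,\xi\rangle\langle v,\xi\rangle-\tfrac12\langle v,h\rangle\langle h,\xi\rangle^2
$$
satisfies $\nabla q(th)=tv$ and $\|q\|\le3\|v\|$. So each $(a,b)$ with $a\ne\bar x$ imposes $n$ independent equations on $Q$. As in Lemma 4, the set $W=\{Q\mid(0,Q)\in\operatorname{cl}E\}$ has empty interior.

Apply Theorem 2 as in the proof of Theorem 3, and put $\kappa=c\delta/4$. Suppose that $\|\nabla_xg(a,u)+b\|<\kappa t$ along a sequence $(a,b)\in G_u$ with $t=\|a-\bar x\|\to0+$. As in Lemma 5, the corrections $q$ then produce an element of $W$ within distance $3\kappa<c\delta$ of the model. This is impossible, so
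$$
\operatorname{dist}(0,\partial\Theta(x))\ge\kappa\|x-\bar x\|\quad\text{near }\bar x. \tag{20}
$$

Let $\bar x$ be a local minimizer, let $s=\|x-\bar x\|>0$ be small, and suppose that $\Theta(x)-\Theta(\bar x)<\kappa s^2/16$. Then $\Theta(a)+\frac\kappa4\|a-x\|^2$ attains its minimum over $\|a-x\|\le s/2$ at an interior point $a$. There, $\Theta$ has a subgradient of norm less than $\kappa s/4$, while $\|a-\bar x\|>s/2$. This contradicts (20). □

No constraint qualification is involved: $\sigma$ may be the indicator function of any semialgebraic family of closed sets.

## 6. Convergence rate of the quadratic penalty method

Let $g$ and $C$ be as in Theorem 4. For arbitrary $u$ and $y$, consider the problem
$$
\text{minimize }\vartheta(x)\quad\text{subject to}\quad g(x,u)=y .
$$
Let $\bar x$ be a local solution, and let $\vartheta$ be Lipschitzian near $\bar x$ with constant $L$. As in [13, Sect. 4], consider a penalty trajectory with $x(\alpha)\to\bar x$ as $\alpha\to\infty$, and
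$$
\vartheta(x(\alpha))+\alpha\|g(x(\alpha),u)-y\|^2\le\vartheta(\bar x). \tag{21}
$$

**Corollary 1.** *For every such trajectory and all sufficiently large $\alpha$,*
$$
0\le\vartheta(\bar x)-\vartheta(x(\alpha))\le(CL^2/\delta)^{2/3}\,\alpha^{-1/3}.
$$

*Proof.* We follow [13, Theorem 7]. Let $\Delta=\vartheta(\bar x)-\vartheta(x(\alpha))$ and $r=\|g(x(\alpha),u)-y\|$. By (21), $\alpha r^2\le\Delta$. Comparing $x(\alpha)$ with a nearest feasible point and using (17), we get $\Delta\le L(Cr/\delta)^{1/2}$. Eliminating $r$ gives the estimate. □

Without the perturbation, no common rate exists, even for polynomial data.

*Example 1.* Let $\vartheta(x)=x$, with the constraint $x^p=0$. The quadratic penalty function has the minimizer $x(\alpha)=-(2p\alpha)^{-1/(2p-1)}$, so the exponent of the rate tends to zero as $p$ grows. After the perturbation of Theorem 4, the rate $O(\alpha^{-1/3})$ holds along every convergent trajectory satisfying (21), for all right-hand sides and all locally Lipschitzian objectives.
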